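\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\epsilon}
\newcommand{\Hol}{\mathcal C}

\title[Contraction rates for symmetric Gamma process mixtures]{A short proof of
the contraction rates for symmetric Gamma process mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of the adaptive posterior contraction rates of Naulet and
Barat for location-scale and location-modulation symmetric Gamma process mixtures
in Gaussian regression. It uses no tests, no sliced sieves and no moment matching.
It yields almost sure convergence and rates at least as good, under weaker tail
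conditions on the prior.
\end{abstract}

\maketitle

\section{Introduction}

A regression function can be given a prior distribution by writing it as a kernel
mixture
\begin{equation}\label{eq:mix}
  f(x)=\int K_w(x)\,Q(dw),
\end{equation}
with $Q$ a random signed measure \citep{JZ,WCT}. For $Q$ a symmetric Gamma process,
\citet[Theorems 3 and 4]{NB} obtained adaptive posterior rates over H\"older
classes, which are nearly minimax for location-modulation kernels. We refer to
their paper as NB, with the numbering of its arXiv version.

The proof in NB builds tests for the mean and the variance. For each kernel it then
constructs a sieve, cuts it into slices in the manner of \citet{CD}, and weighs the
entropy of each slice against its prior mass. The true function is approximated by
higher order kernels, discretized by matching moments. \citet{NR} later used a
Fourier approximation for univariate Gaussian kernels, and \citet{Je} gave another
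construction of tests for an unknown variance. Both follow the testing method of
\citet{GGV}.

In the first part of our proof we show that the posterior contracts as soon as the
truth is close to one finite mixture whose atoms are not too unlikely. The entropy
bound comes from writing the large jumps of $Q$ in binary. The length of the
resulting word is a sum over a Poisson process, so Campbell's formula controls at
once the number of jumps, their sizes and their positions, for both kernels. An
identity for the Gaussian likelihood takes the place of the tests. Code lengths as a
measure of complexity are classical \citep{BC}, and so are uniform likelihood bounds
as a substitute for tests \citep{SW}. The separation of large and small jumps is
already in \citet{WCT} and NB.

In the second part we produce the finite mixture. For location-scale kernels, a
Riemann sum at each dyadic scale halves the error, and we iterate. This device comes
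from atomic decompositions; see \citet{FJ}, \citet{KP} and \citet{BL}. For
location-modulation kernels we divide by the window and truncate a Fourier series,
as in \citet{DGM}. We prove what we need of both constructions.

The appendices deal with kernels of integral zero, which the argument of NB does not
reach, and give a direct proof of the limit theorem behind their Gibbs sampler.

\section{Symmetric Gamma process mixtures}

Let $\alpha,\eta>0$ and let $F$ be a probability measure on $\R^q$. The symmetric
Gamma process with base measure $\alpha F$ and scale parameter $\eta$ is the
difference of two independent Gamma processes with these parameters. Equivalently,
$Q=\sum_i u_i\delta_{w_i}$, where the points $z_i=(u_i,w_i)$ form a Poisson process
of intensity
\[
  \nu(du\,dw)=\alpha|u|^{-1}e^{-\eta|u|}\,du\,F(dw).
\]
Campbell's formula \citep{Ki} states that, for measurable $h\ge0$,
\begin{equation}\label{eq:campbell}
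  \log\E\exp\Big(\sum_i h(z_i)\Big)=\int(e^h-1)\,d\nu.
\end{equation}
Fix a nonzero Schwartz function $g:\R^d\to\R$ and a cube $I=[-S,S]^d$.

\subsection{Location-scale mixtures}
Here $w=(B,\mu)\in\R^{d\times d}\times\R^d$ and $K_w(x)=g(B(x-\mu))$. The measure
$F$ is the law of $(A^{-1},\mu)$, where $A\sim F_A$ is symmetric positive definite
and $\mu\sim F_\mu$ is an independent point of $2I$.

\subsection{Location-modulation mixtures}
Here $w=(\xi,\mu,\phi)\in\R^{2d+1}$ and
$K_w(x)=g(x-\mu)\cos(\xi\cdot(x-\mu)+\phi)$. The measure
$F=F_\xi\times F_\mu\times F_\phi$ is carried by $\R^d\times2I\times[0,\pi/2]$.

\section{Rates of convergence}

\subsection{Notations}
We write $|\cdot|$ for the Euclidean norm, on matrices too, and $U(w,t)$ for the
closed ball of center $w$ and radius $t$. The supremum norms on $I$ and $\R^d$ are
$\|\cdot\|_I$ and $\|\cdot\|_\infty$. The $C^k$ norm is the largest supremum norm of
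a derivative of order at most $k$. If $p$ is the largest integer less than
$\beta>0$, then $\Hol^\beta$ consists of the functions of finite $C^p$ norm whose
derivatives of order $p$ are $(\beta-p)$-H\"older. The constants $c,C$ and those
hidden in $\lesssim$ do not depend on $n$, and $n$ is always large.

\subsection{The model}
The data are $Y_i=f_0(x_i)+\sigma_0Z_i$, $i\le n$, with arbitrary fixed $x_i\in I$
and independent standard normal $Z_i$. Under the prior $\Pi$, the function $f$ is
given by \eqref{eq:mix} and $\sigma\sim P^\sigma$ is independent of $f$. We identify
a function with the vector of its values at the $x_i$, and put
$\langle u,v\rangle_n=n^{-1}\sum_iu_iv_i$, with norm $\|\cdot\|_n$. The posterior
\emph{contracts at rate} $\eps_n$ if, for some $M<\infty$,
\[
  \Pi\big(\|f-f_0\|_n+|\log\sigma-\log\sigma_0|>M\eps_n\mid Y_1,\dots,Y_n\big)\to0
  \quad\text{almost surely.}
\]

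\subsection{A general result}
Both kernels are bounded, and $|\nabla_wK_w(x)|\lesssim1+|w|$ for $x\in I$. Hence,
for $z=(u,w)$ and $z'=(u',w')$ with $|z-z'|\le1$,
\begin{equation}\label{eq:lip}
  \|K_w\|_I\lesssim1,\qquad
  \|uK_w-u'K_{w'}\|_I\lesssim(1+|u|)(1+|w|)\,|z-z'|.
\end{equation}
We assume throughout that, for some $a_0,a>0$ and all $t\in(0,1)$,
\begin{equation}\label{eq:prior}
  \int|w|^{a_0}F(dw)<\infty,\qquad
  P^\sigma\big([\sigma_0,\sigma_0(1+t)]\big)\gtrsim t^a.
\end{equation}

\begin{theorem}\label{thm:general}
Assume \eqref{eq:lip} and \eqref{eq:prior}. Let $\eps_n\to0$ with
$n\eps_n^2\ge n^\gamma$ for some $\gamma>0$. Suppose that for each large $n$ there
is a mixture $f_n=\sum_{j=1}^Nc_jK_{w_j}$, with $N\ge1$, $|c_j|\lesssim1$ and
$|w_j|\lesssim n$, such that
\begin{equation}\label{eq:cost}
  \|f_n-f_0\|_I\lesssim\eps_n,\qquad
  \sum_{j=1}^N\log\frac{n}{F(U(w_j,n^{-3}))}\lesssim n\eps_n^2.
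\end{equation}
Then the posterior contracts at rate $\eps_n$.
\end{theorem}

\subsection{Supplementary assumptions}\label{sec:assumptions}
The following bounds are required for some $a>0$, uniformly in $t\in(0,1)$ and in
the other variables. For both priors, $F_\mu(U(\mu,t))\gtrsim t^a$ for $\mu\in2I$.

\subsubsection{Location-scale mixtures}
For some $\kappa>0$ and all $s>0$,
\begin{equation}\label{eq:FA}
  F_A\big(\text{all eigenvalues of $A^{-1}$ are in }[s,s(1+t)]\big)
  \gtrsim t^a\min(s,1)^a\exp(-Cs^{\kappa/2}).
\end{equation}
When $d\ge2$ we also assume $\int g\ne0$.

\subsubsection{Location-modulation mixtures}
For $\xi\in\R^d$ and $\phi\in[0,\pi/2]$,
\begin{equation}\label{eq:Fxi}
  F_\xi(U(\xi,t))\gtrsim t^a(1+|\xi|)^{-a},\qquad F_\phi(U(\phi,t))\gtrsim t^a.
\end{equation}
We also assume that
\begin{equation}\label{eq:cover}
  \text{for each $x\in I$ there is $\mu\in2I$ with }g(x-\mu)\ne0.
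\end{equation}

\subsubsection{Comparison with NB}
Our conditions on the prior follow from those of NB. Their tail bounds give
polynomial tails for $|A^{-1}|$ and $|\xi|$, hence the moment in \eqref{eq:prior}.
Two of their lower bounds are misprinted, in that no probability measure satisfies
them: the bound on $F_\xi$ as $\xi\to0$, where they have $|\xi|$ for $1+|\xi|$, and
their condition (8) as $s_1\to0$ when $d\ge2$. Of the latter we keep only the case
$s_1=\dots=s_d$, which gives \eqref{eq:FA}.

Our two nondegeneracy conditions on $g$ are not listed in NB, but neither can be
omitted. The condition $\int g\neq0$ is implicit there, since their Proposition~5
holds only if $\int g=1$. Appendix~\ref{app:zero} shows that without it there may be
no polynomial rate when $d=2$. Condition \eqref{eq:cover} holds if $g(0)\ne0$ or if
$g$ is analytic, and it is necessary. If it fails at $x$, then every mixture
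vanishes at $x$, and the posterior is inconsistent for $f_0=1$ and
$x_1=x_2=\dots=x$.

\subsection{Results}
The next two theorems are Theorems 3 and 4 of NB. In the first, their logarithmic
factor is removed. In the second, its exponent is divided by $2d+1$. The priors do
not depend on $\beta$.

\begin{theorem}\label{thm:scale}
Let $\beta>0$ and $f_0\in\Hol^\beta(I)$. Under the above assumptions, the
location-scale posterior contracts at the rate given by
$\eps_n^2=n^{-2\beta/(2\beta+d+\kappa/2)}$.
\end{theorem}

\begin{theorem}\label{thm:mod}
Let $\beta>0$ and $f_0\in\Hol^\beta(I)$. Under the above assumptions, the
location-modulation posterior contracts at the rate given by
$\eps_n^2=(n^{-1}\log n)^{2\beta/(2\beta+d)}$.
\end{theorem}

\section{Proof of Theorem \ref{thm:general}}

Write $\eps=\eps_n$ and $\delta=n^{-3}$. Call a jump \emph{large} if $|u_i|>\delta$.
The number of large jumps is Poisson with mean $\lambda\lesssim\log n$. The sum $X$
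of the moduli of the other jumps is independent of the large jumps. Since
$e^x-1\le2x$ on $[0,1]$, formula \eqref{eq:campbell} gives
$\E e^{X/\delta}\le e^{4\alpha}$, so
\begin{equation}\label{eq:small}
  \Pi(X>n^{-2})\le e^{4\alpha-n}.
\end{equation}

\subsection{Prior mass}

\begin{lemma}\label{lem:mass}
For some $C$, we have $\Pi(\|f-f_0\|_I\le C\eps)\ge e^{-Cn\eps^2}$.
\end{lemma}

\begin{proof}
By \eqref{eq:cost}, $N\log n\lesssim n\eps^2$, and in particular $N\le n$. Let
\[
  E_j=\{u:|u|>\delta,\ |u-c_j|\le2\delta\}\times U(w_j,\delta).
\]
As the $c_j$ are bounded, $\nu(E_j)\gtrsim\delta F(U(w_j,\delta))$. Generate the
large jumps as a Poisson number of independent draws. The probability that there
are exactly $N$ draws and that, for each $j$, the $j$th falls in $E_j$ is
\[
  \frac{e^{-\lambda}}{N!}\prod_{j=1}^N\nu(E_j)\ge e^{-Cn\eps^2},
\]
by \eqref{eq:cost}. The $E_j$ need not be disjoint. Independently, $X\le n^{-2}$ with
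probability at least $1/2$. When both events occur, \eqref{eq:lip} gives
$\|f-f_n\|_I\lesssim Nn\delta+n^{-2}\lesssim\eps$.
\end{proof}

\subsection{Entropy}

\begin{lemma}\label{lem:net}
For each $H>0$ there are finite sets $\mathcal N_n$ of functions, with
$\log\#\mathcal N_n\lesssim n\eps^2$, such that
$\Theta_n=\{(f,\sigma):\min_{h\in\mathcal N_n}\|f-h\|_I\le1/n\}$ satisfies
$\Pi(\Theta_n^c)\le e^{-Hn\eps^2}$.
\end{lemma}

\begin{proof}
Let $\ell=\sum\log(n+|z_i|)$, the sum being over the large jumps, and fix
$0<t<\min(1,a_0,\gamma)$. By \eqref{eq:campbell} and \eqref{eq:prior},
\[
  \log\E e^{t\ell}\le\int_{|u|>\delta}(n^t+|u|^t+|w|^t)\,d\nu
  \lesssim n^t\log n=o(n\eps^2).
\]
By Markov's inequality and \eqref{eq:small}, outside an event of probability at most
$e^{-Hn\eps^2}$ we have $\ell\le(H+1)n\eps^2/t$ and $X\le n^{-2}$. There are then at
most $n$ large jumps.

For such a $Q$, discard the small jumps. Round the coordinates of each large jump
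$z_i$ to $5b_i$ binary places, where $b_i=\lceil\log_2(n+|z_i|)\rceil$. By
\eqref{eq:lip}, each rounding changes $f$ by $O(2^{2b_i-5b_i})=O(n^{-3})$. The total
change is thus $O(n^{-2})$, which is less than $1/n$. The list of rounded coordinates
is a word of length $O(\sum b_i)=O(\ell)=O(n\eps^2)$ in five symbols: two digits, a
sign, a point and a separator. There are $e^{O(n\eps^2)}$ such words, and we let
$\mathcal N_n$ consist of the mixtures that they describe.
\end{proof}

\subsection{The likelihood}
Dividing $Y$, $f$ and $\sigma$ by $\sigma_0$ changes only constants, so let
$\sigma_0=1$. We say \emph{eventually} for ``almost surely, for all large $n$''. We
use the Borel--Cantelli lemma, the summability of $e^{-cn\eps^2}$, and the standard
normal and chi-square bounds
\begin{equation}\label{eq:tails}
  P\big(|\langle Z,h\rangle_n|>t\|h\|_n\big)\le2e^{-nt^2/2},\qquad
  P\big(|\|Z\|_n^2-1|>\eps\big)\le2e^{-n\eps^2/8}.
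\end{equation}
Put $r=\|f-f_0\|_n$, $R=\|Y-f\|_n^2$ and $R_0=\|Z\|_n^2$, so that
\begin{equation}\label{eq:R}
  R-R_0=r^2-2\langle Z,f-f_0\rangle_n.
\end{equation}
Let $L$ be the likelihood ratio of $(f,\sigma)$ to $(f_0,1)$, and let
$\psi(x)=x-1-\log x\ge0$. Then
\begin{equation}\label{eq:L}
  -\frac2n\log L=\log\sigma^2+\frac R{\sigma^2}-R_0
  =\psi\Big(\frac R{\sigma^2}\Big)+\log\frac R{R_0}-\psi(R_0),
\end{equation}
the second equality holding when $R>0$.

We first bound $\int L\,d\Pi$ from below. By Lemma~\ref{lem:mass} and
\eqref{eq:prior}, the set $\{\|f-f_0\|_I\le C\eps,\ 1\le\sigma\le1+1/n\}$ has prior
mass at least $e^{-C'n\eps^2}$. On this set
$\log L\ge-1-nr^2/2+n\langle Z,f-f_0\rangle_n$. Let $\bar f$ be the prior mean of $f$
given this set. It is deterministic and $\|\bar f-f_0\|_n\le C\eps$, so eventually
$|\langle Z,\bar f-f_0\rangle_n|\le C\eps^2$. Jensen's inequality now provides a
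constant $H$ such that eventually
\[
  \int L\,d\Pi\ge e^{-Hn\eps^2}.
\]

Take $\Theta_n$ from Lemma~\ref{lem:net}, applied with $H+2$. The expectation of
$\int_{\Theta_n^c}L\,d\Pi$ is $\Pi(\Theta_n^c)$, so by Markov's inequality this
integral is eventually at most $e^{-(H+1)n\eps^2}$. The integral of $L$ over
$\{L\le e^{-(H+1)n\eps^2}\}$ has the same bound. Both sets therefore have posterior
mass tending to zero. It remains to show that eventually
$r+|\log\sigma|\lesssim\eps$, uniformly on
$\Theta_n\cap\{L>e^{-(H+1)n\eps^2}\}$.

By \eqref{eq:tails} and a union bound, eventually $|R_0-1|\le\eps$ and
$|\langle Z,h-f_0\rangle_n|\le C\eps\|h-f_0\|_n$ for all $h\in\mathcal N_n$. Since
$1/n\le\eps^2$, it follows that
$|\langle Z,f-f_0\rangle_n|\lesssim\eps(r+\eps)$ on $\Theta_n$. By \eqref{eq:R},
\begin{equation}\label{eq:lower}
  R-R_0\ge r^2/2-C\eps^2.
\end{equation}
In particular $R>0$. If also $L>e^{-(H+1)n\eps^2}$, then \eqref{eq:L} and
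$\psi(R_0)\lesssim\eps^2$ give
\[
  \psi(R/\sigma^2)+\log(R/R_0)\le C\eps^2.
\]
The first term is nonnegative, and the second is at least $-C\eps^2$ by
\eqref{eq:lower}. So both are $O(\eps^2)$. Hence $|R-R_0|\lesssim\eps^2$, which gives
$|\log R|\lesssim\eps$ and, by \eqref{eq:lower}, $r\lesssim\eps$. Finally
$\psi(e^y)\gtrsim\min(y^2,1)$, so $|\log(R/\sigma^2)|\lesssim\eps$, and therefore
$|\log\sigma|\lesssim\eps$. \qed

\section{Proof of Theorem \ref{thm:scale}}

\subsection{Dyadic decomposition}
By Whitney's theorem \citep[Chapter VI]{St}, every function in $\Hol^\beta(I)$ is the
restriction of one in $\Hol^\beta(\R^d)$. Fix an integer $k>\beta$ and a smooth
function $\chi$, equal to $1$ near $I$ and supported in the interior of $2I$. Fix
also a real Schwartz function $\Phi$ with $\widehat\Phi(\xi)=1$ for $|\xi|\le1$ and
$\widehat\Phi(\xi)=0$ for $|\xi|\ge2$. Put $\Phi_s(x)=s^d\Phi(sx)$ and
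$g_s(x)=s^dg(sx)$. A bounded continuous $f$ is the pointwise sum of its pieces
$\Delta_0f=\Phi*f$ and $\Delta_jf=(\Phi_{2^j}-\Phi_{2^{j-1}})*f$, $j\ge1$. Set
\[
  \|f\|_*=\sup_{j\ge0}2^{j\beta}\|\Delta_jf\|_\infty,\qquad
  [f]_j=\|f(2^{-j}\cdot)\|_{C^k}.
\]
For $i\ge1$ all moments of the kernel of $\Delta_i$ vanish. Taylor's formula
therefore gives
\begin{equation}\label{eq:taylor}
  \|f\|_*\lesssim\|f\|_{\Hol^\beta},\qquad
  \|\Delta_if\|_\infty\lesssim\min(1,2^{(j-i)k})\,[f]_j.
\end{equation}
Since $0<\beta<k$, summing the second bound yields a constant $C_*\ge1$ such that
\begin{equation}\label{eq:sum}
  \Big\|\sum_{j\ge0}r_j\Big\|_*\le C_*\sup_{j\ge0}2^{j\beta}[r_j]_j
\end{equation}
for all functions $r_j$ for which the right side is finite.

\subsection{Approximation of functions}

\begin{lemma}\label{lem:onescale}
Let $0<\tau<1$. There are sets $W_j$, $j\ge0$, each made of $O(2^{jd})$ points
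$(s\,\mathrm{Id},\mu)$ with $1\lesssim s\lesssim2^j$ and $\mu\in2I$, with the
following property. If $\|f\|_*\le1$, then $\Delta_jf=v_j+r_j$ on $I$, where $v_j$ is
a combination of the $K_w$, $w\in W_j$, with coefficients $O(1)$, and
$r_j\in C^k(\R^d)$ satisfies $[r_j]_j\le\tau2^{-j\beta}$. The constants depend on
neither $f$ nor $j$.
\end{lemma}

\begin{proof}
The case $d=1$, $\int g=0$ is in Appendix~\ref{app:zero}. Otherwise we may normalize
$\int g=1$. Let $h(x)=2^{j\beta}(\chi\Delta_jf)(2^{-j}x)$. Differentiating
$\Delta_jf=\Phi_{2^{j+1}}*\Delta_jf$ shows that $\|h\|_{C^{k+1}}\le C$, so that
$\|h-g_s*h\|_{C^k}\le C/s$. Moreover, for $0<t\le1$,
\begin{equation}\label{eq:riemann}
  \Big\|g_s*h-t^d\sum_{y\in t\Z^d}h(y)g_s(\cdot-y)\Big\|_{C^k}
  \le C_s\,t\,\|h\|_{C^1},
\end{equation}
because for each derivative $D$ of order at most $k$, the gradient of
$y\mapsto h(y)Dg_s(x-y)$ is bounded by $C_s\|h\|_{C^1}(1+|x-y|)^{-d-1}$. Choose $s$
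large and then $t$ small, independently of $f$ and $j$, so that the two errors add
up to at most $\tau$. Put
\[
  v_j(x)=2^{-j\beta}t^d\sum_{y\in t\Z^d}h(y)g_s(2^jx-y),\qquad
  r_j=\chi\Delta_jf-v_j.
\]
As $\chi$ vanishes outside $2I$, we can take
$W_j=\{2^js\,\mathrm{Id}\}\times(2^{-j}t\Z^d\cap2I)$.
\end{proof}

\begin{proposition}\label{pro:scale}
Let $f_0\in\Hol^\beta(I)$ and $m=2^J$. There is a combination of $O(m^d)$ kernels
$g(s(\cdot-\mu))$, with $1\lesssim s\lesssim m$, $\mu\in2I$ and coefficients $O(1)$,
which is within $O(m^{-\beta})$ of $f_0$ on $I$.
\end{proposition}

\begin{proof}
Extend $f_0$ to $f^{0}\in\Hol^\beta(\R^d)$. By \eqref{eq:taylor} and homogeneity we
may assume $\|f^0\|_*\le1$. Given $f^p$ with $\|f^p\|_*\le1$, apply
Lemma~\ref{lem:onescale} with $\tau=1/(2C_*)$ to get $v_j^p$ and $r_j^p$, and set
$f^{p+1}=2\sum_jr_j^p$. By \eqref{eq:sum}, $\|f^{p+1}\|_*\le1$. On $I$ we have
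$f^p=\sum_jv_j^p+f^{p+1}/2$ and $|v_j^p|\le2\cdot2^{-j\beta}$. The $f^p$ are uniformly
bounded, so
\[
  f_0=\sum_{j\ge0}\ \sum_{p\ge0}2^{-p}v_j^p\quad\text{on }I.
\]
Since $W_j$ does not depend on $p$, the inner sum is a combination of the $K_w$,
$w\in W_j$, with coefficients $O(1)$. Its modulus on $I$ is at most
$4\cdot2^{-j\beta}$. Keep the terms with $j\le J$.
\end{proof}

\subsection{The rate}
Apply Proposition~\ref{pro:scale} with $m\asymp n^{1/(2\beta+d+\kappa/2)}$, so that
$m^{-\beta}\asymp\eps_n$. For each atom $w=(s\,\mathrm{Id},\mu)$, use \eqref{eq:FA}
with $t=n^{-3}/(2d(1+s))$ and the bound on $F_\mu$ with $t=n^{-3}/2$. They give
$F(U(w,n^{-3}))\ge n^{-C}\exp(-Cm^{\kappa/2})$. The sum in \eqref{eq:cost} is thus
\[
  O\big(m^d(\log n+m^{\kappa/2})\big)=O(m^{d+\kappa/2})=O(n\eps_n^2),
\]
and Theorem~\ref{thm:general} applies. \qed

\section{Proof of Theorem \ref{thm:mod}}

\subsection{Approximation of functions}

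\begin{proposition}\label{pro:mod}
Let $f_0\in\Hol^\beta(I)$ and $m=2^J$. There is a combination of $O(m^d)$ kernels
$K_{(\xi,\mu,\phi)}$, with $|\xi|\le2m$, $\mu\in2I$, $\phi\in\{0,\pi/2\}$ and
coefficients $O(1)$, which is within $O(m^{-\beta})$ of $f_0$ on $I$.
\end{proposition}

\begin{proof}
By \eqref{eq:cover} and compactness, there are finitely many $\mu_l\in2I$ such that
$G=\sum_lg(\cdot-\mu_l)^2$ is positive on $I$. On $I$ we then have
\[
  f_0=\sum_lg(\cdot-\mu_l)\,h_l,\qquad h_l=f_0\,g(\cdot-\mu_l)/G\in\Hol^\beta(I).
\]
Extend $h_l$ to $\R^d$, multiply it by $\chi$, and make it $4S$-periodic in each
variable. Then $\Phi_m*h_l$ is a real trigonometric polynomial with bounded
coefficients and $O(m^d)$ frequencies $\xi$, all with $|\xi|\le2m$. By
\eqref{eq:taylor} it is within $O(m^{-\beta})$ of $h_l$. Express it in terms of
$\cos(\xi\cdot(x-\mu_l))$ and $\cos(\xi\cdot(x-\mu_l)+\pi/2)$, which keeps the
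coefficients bounded, and substitute it for $h_l$ in the sum.
\end{proof}

\subsection{The rate}
Apply Proposition~\ref{pro:mod} with $m\asymp(n/\log n)^{1/(2\beta+d)}$, so that
$m^{-\beta}\asymp\eps_n$. By \eqref{eq:Fxi} and the bound on $F_\mu$, each atom
satisfies $F(U(w,n^{-3}))\ge n^{-C}$. The sum in \eqref{eq:cost} is
$O(m^d\log n)=O(n\eps_n^2)$, and Theorem~\ref{thm:general} applies. \qed

\appendix

\section{Kernels of integral zero}\label{app:zero}

Nothing in this appendix is needed when $\int g\ne0$.

\subsection{Proof of Lemma \ref{lem:onescale} for $d=1$ and any nonzero $g$}
A $C^k$ function on an interval extends to $\R$, by its Taylor polynomials at the
endpoints times a cutoff, and this multiplies its norm by at most a constant
depending on $k$. So it suffices to approximate
$h=2^{j\beta}(\Delta_jf)(2^{-j}\cdot)$ in $C^k(2^jI)$ to a prescribed accuracy.

For $j\ge1$, $|h|\le1$ and the spectrum of $h$ lies in $\Omega=\{1/2\le|\xi|\le2\}$.
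Since $|\widehat g|$ is even and not identically zero, there are finitely many
$s_l>0$ with $\sum_l|\widehat g(\xi/s_l)|^2>0$ on $\Omega$. Hence there are real
Schwartz functions $\rho_l$ with $\sum_l\widehat g(\xi/s_l)\widehat\rho_l(\xi)=1$
near $\Omega$. Thus $h=\sum_lg_{s_l}*(\rho_l*h)$, with
$\|\rho_l*h\|_{C^1}\le C$. Multiplying each $\rho_l*h$ by $\chi(2^{-j}\cdot)$ changes
this sum by $O(2^{-j})$ in $C^k(2^jI)$, because the cutoff equals $1$ within distance
$c2^j$ of $2^jI$. Applying \eqref{eq:riemann} to each term proves the lemma for all
$j$ larger than some $j_0$.

The functions $\Delta_jf$ with $j\le j_0$ and $\|f\|_*\le1$ form a precompact subset
of $C^k(I)$. By passing to a finite net, it is enough to show that the kernels span a
dense subspace of $C^k(I)$. Choose a sign such that $g(\pm s)$ is not identically
zero for $s>0$, and let $\mu=\mp2S$. For $z>0$,
\[
  \int_0^\infty s^{z-1}g(s(x-\mu))\,ds=c(z)|x-\mu|^{-z},\qquad
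  c(z)=\int_0^\infty s^{z-1}g(\pm s)\,ds,
\]
with convergence in $C^k(I)$. The Mellin transform $c$ is analytic and not
identically zero. So the closed span contains $|x-\mu|^{-z}$ for a dense set of
$z>0$, and hence for all $z\ge0$. It therefore contains all polynomials in
$|x-\mu|^{-1}$, which are dense in $C^k(I)$. \qed

\subsection{A counterexample for $d=2$}
Let $S=1$. Let $\widehat g\neq0$ be real, even, of Gevrey class $2$, and compactly
supported in $\{\xi_1\xi_2>0\}$. Then $|g(x)|\lesssim\exp(-c|x|^{1/2})$ and the
derivatives of order $p$ of $g$ are $O(C^p)$, so $g$ meets the conditions of NB. Let
$F_\mu$ be uniform, and let $A^{-1}$ be diagonal, with independent entries of density
proportional to $s^3e^{-s^8}$. Then \eqref{eq:FA} holds with $\kappa=16$, and so do the
tail conditions of NB. Put $v=(1,-1)$ and
$f_0(x)=\sum_{l\ge0}2^{-l}\cos(2^lv\cdot x)$, which is in $\Hol^{1/2}$. Choose the
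design so that, for $n=4^p$, $p\ge1$, its first $n$ points form the grid
$2n^{-1/2}\Z^2\cap[-1,1)^2$. We consider only these $n$.

Fix $0<b<1/6$, a power of two $m\asymp n^b$, and a smooth nonzero $\omega\ge0$
supported in the interior of $I$. Define
\[
  \Lambda f=\frac1n\sum_{j=1}^n\omega(x_j)f(x_j)e^{-imv\cdot x_j},
  \qquad\text{so that}\quad|\Lambda f|\lesssim\|f\|_n.
\]
Comparison with the integral gives
$\Lambda f_0=\widehat\omega(0)/(8m)+O(m^{-2}+m^{1/2}n^{-1/4})$, so
$|\Lambda f_0|\gtrsim n^{-b}$. By Poisson summation,
$\Lambda(e^{i\xi\cdot x})=\frac14\sum_{z\in\pi\sqrt n\Z^2}\widehat\omega(mv-\xi+z)$.
This is $O(n^{-3})$ when $\xi_1\xi_2>0$ and $|\xi|\lesssim n^{1/4}$, since then
$|mv-\xi|\ge m$, and $|mv-\xi+z|\ge|z|/2$ for $z\ne0$. Fourier inversion yields
$|\Lambda K_w|\lesssim n^{-3}$ whenever $|A^{-1}|\le n^{1/4}$.

Let $E_n$ be the event that $|Q|$ has total mass at most $n^2$ and gives mass at most
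$1/n$ to $\{|A^{-1}|>n^{1/4}\}$. On $E_n$ we have $|\Lambda f|\lesssim1/n$, hence
$\|f-f_0\|_n\gtrsim n^{-b}$. The Gamma tail and Markov's inequality give
$\Pi(E_n^c)\le e^{-cn^2}$, so eventually
$\int_{E_n^c}L\,d\Pi\le e^{-cn^2/2}$. On the other hand, restricting to
$\|f\|_I\le1$ and $\sigma_0\le\sigma\le2\sigma_0$ shows that eventually
$\int L\,d\Pi\ge e^{-Cn}$. The posterior mass of $E_n$ thus tends to one. As $b$ is
arbitrarily small, no polynomial rate holds.

\section{The particle approximation}

The next statement is Theorem 1 of NB, proved there by computing moments. It is
independent of the results above. Here $\mathrm{Ga}(\alpha,\eta)$ has shape $\alpha$
and rate $\eta$.

\begin{proposition}
Let $F$ be a probability measure on a Polish space $\mathcal X$. Take,
independently, $T\sim\mathrm{Ga}(\alpha,\eta)$, a P\'olya urn sequence $(X_i)$ with
base measure $\alpha F$, and i.i.d.\ variables $J_i$ with characteristic function
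$(1+t^2)^{-1}$. Then $Q_p=\sqrt{T/p}\sum_{i\le p}J_i\delta_{X_i}$ converges in
distribution, for the vague topology, to a symmetric Gamma process with base measure
$\alpha F$ and scale parameter $\sqrt\eta$.
\end{proposition}

\begin{proof}
By \citet{BM} and \citet{Se}, we may take the $X_i$ to be conditionally independent
draws from the Dirichlet process $\sum_l\pi_l\delta_{y_l}$. Here the $y_l$ are i.i.d.\
from $F$, and the $\pi_l$ are obtained independently by stick-breaking with
$\mathrm{Beta}(1,\alpha)$ fractions. Since $\E\sqrt{\pi_l}$ decays geometrically,
$\sum_l\sqrt{\pi_l}<\infty$ almost surely. Let $V_{p,l}$ be the sum of $J_i/\sqrt p$
over the draws $i\le p$ that select the index $l$, so that
$Q_p=\sqrt T\sum_lV_{p,l}\delta_{y_l}$.

Condition on $(T,\pi,y)$. By the central limit theorem, any finitely many $V_{p,l}$
converge jointly to independent $V_l\sim N(0,2\pi_l)$. As
$\E|V_{p,l}|\le\sqrt{2\pi_l}$ for all $p$, the convergence in distribution holds in
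$\ell^1$. The map $(v,y)\mapsto\sum_lv_l\delta_{y_l}$ is vaguely continuous on
$\ell^1\times\mathcal X^{\mathbb N}$. Hence, after removing the conditioning, $Q_p$
converges in distribution to $Q=\sqrt T\sum_lV_l\delta_{y_l}$. Finally,
$\Gamma=T\sum_l\pi_l\delta_{y_l}$ is a Gamma process. For disjoint sets $A_j$, the
$Q(A_j)$ are conditionally independent with laws $N(0,2\Gamma(A_j))$, and therefore
\[
  \E e^{i\sum_jt_jQ(A_j)}=\E e^{-\sum_jt_j^2\Gamma(A_j)}
  =\prod_j(1+t_j^2/\eta)^{-\alpha F(A_j)}.\qedhere
\]
\end{proof}

\end{document}
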